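# Best of Both Worlds Self-Play in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-play from sampled trajectories is a standard way to solve zero-sum extensive-form games. Its known guarantees are worst-case: the regret after $T$ episodes is of order $\sqrt{DT}$ at best, where $D$ measures the whole tree. We show that the whole tree need only enter through a polylogarithmic term. We give an uncoupled algorithm, requiring no description of the game, whose self-play regret in every finite zero-sum game with perfect recall is $\widetilde O(\sqrt{D^\star T}+U)$ with high probability. Here $D^\star$ counts the choices on which equilibrium play can mix, and $U$ is a sum of inverse gaps. The regret is therefore polylogarithmic when $D^\star=0$, as in generic perfect-information games. We prove that this is the only case in which $\sqrt T$ can be beaten uniformly near a game. The same algorithm has regret $\widetilde O(\sqrt{DT})$ against any adaptive opponent, and polylogarithmic regret against a fixed opponent when best actions are unique. The construction carries the bonus design of Dann, Wei and Zimmert (2023) from MDPs to game trees.

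## 1 Introduction

In many imperfect-information games the tree is too large to traverse, and the players must learn from the episodes they play. If both have small regret, their average strategies form an approximate Nash equilibrium. The worst-case cost of this procedure is now understood, even when the tree is unknown in advance (Fiegel et al., 2023; arXiv:2612.33765; arXiv:2612.47225). Accuracy $\varepsilon$ takes a number of episodes proportional to the size of the tree divided by $\varepsilon^2$.

However, most of a game tree may be reachable only after a mistake. In that part, the players only need to learn enough to confirm that the mistake is one. For matrix games, Ito et al. (2025) showed that bandit self-play exploits this: the $\sqrt T$ term of the pseudo-regret depends only on the support of the equilibrium. To our knowledge, no corresponding result was available for game trees. Passing to the normal form does not help. It has exponentially many strategies, and its equilibria can have exponentially large support even when equilibrium play is deterministic.

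In this work, we determine in which extensive-form games bandit self-play can beat $\sqrt T$, and we give one algorithm that does so in all of them. In every other game, its $\sqrt T$ term depends only on the part of the tree used in equilibrium. The bounds hold with high probability, so they apply to the strategies that the players actually output.

Our starting point is the policy optimization method of Dann et al. (2023). It runs a learner at each state and credits that learner with a bonus equal to its instantaneous regret. The step sizes are tuned so that the total bonus is small wherever play is nearly deterministic. Three obstacles arise in games: the opponent controls the transitions, the best response is chosen after the randomness is realized, and decisions off the equilibrium path have no gap of their own.

## 2 Related Work

Counterfactual regret minimization (Zinkevich et al., 2007) and its sampled variants (Lanctot et al., 2009) place a learner at each information set. For on-policy trajectory feedback, Kozuno et al. (2021) proved a high-probability $\sqrt T$ bound, and Bai et al. (2022) obtained the optimal dependence on the size of the tree. Fiegel et al. (2023) found the minimax rate for known trees. Two recent papers attain it for unknown trees (arXiv:2612.33765; arXiv:2612.47225). All these rates are worst-case, and their leading terms involve every information set. They allow a reward at every step, whereas we use the classical model with a terminal payoff.

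Bubeck and Slivkins (2012) introduced best-of-both-worlds guarantees for bandits. The self-bounding argument that we use is due to Wei and Luo (2018) and Zimmert and Seldin (2021). Dann et al. (2023) combined it with the dilated bonuses of Luo et al. (2021) for MDPs with a fixed kernel. Jin et al. (2023) allow the kernel to change, but pay for the total amount of change, which an opponent can make linear in $T$.

The closest work is that of Ito et al. (2025) on Tsallis-INF in matrix games. From it we take the idea of self-bounding the sum of the two regrets against an equilibrium of maximal support. A support-dependent bound appeared earlier for dueling bandits (Balsubramani et al., 2016). Maiti et al. (2023) proved instance-dependent upper and lower bounds on sample complexity for $n\times2$ games. Ito et al. (2026) and Zhang (2026) obtain polylogarithmic regret relative to maximin values, which are weaker benchmarks than the best response.

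## 3 Notation and Setting

**Notation.** We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $[z]_+=\max\{z,0\}$.

### 3.1 Game setting

We consider a finite two-player zero-sum extensive-form game with perfect recall, in which all chance moves have positive probability. Each terminal history carries a loss distribution on $[0,1]$. When a loss $\ell$ is drawn, player 1 loses $\ell$ and player 2 loses $1-\ell$.

The players' information sets form $\mathcal X_1$ and $\mathcal X_2$. Forced moves are ignored, so each information set $x$ has $A_x\ge2$ actions. Let $A\ge\max_xA_x$, and let $H$ bound the number of decisions of a player in an episode. Define
$$D_1=\sum_{x\in\mathcal X_1}(A_x-1),\qquad D_2=\sum_{x\in\mathcal X_2}(A_x-1),\qquad D=D_1+D_2\ge1.$$

A pair $e=(x,a)$ is called a *sequence*. Policies of player 1 are denoted by $\pi$, and those of player 2 by $\nu$. By Kuhn's theorem, we pass freely between behavioral policies and mixtures of pure ones. Let $V(\pi,\nu)$ be the expected loss of player 1. Let $q^{\pi,\nu}(x)$ and $q^{\pi,\nu}(x,a)$ be the probabilities of reaching $x$ and of playing $(x,a)$.

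By perfect recall, $x\in\mathcal X_1$ determines the earlier sequences of player 1. Let $\sigma^\pi(x)$ be the product of the probabilities that $\pi$ gives to those earlier actions. Then $q^{\pi,\nu}(x,a)\le\sigma^\pi(x)\pi(a|x)$.

### 3.2 Feedback and regret

In episode $t$, the players use policies $\pi_t$ and $\nu_t$, which may depend on the past. A learner sees only its own information sets and their available actions, its own choices, and its loss. We write $\mathbb E_t$ for expectation given everything before episode $t$, including $\pi_t$ and $\nu_t$. The regrets are the random variables
$$\mathrm{Reg}_1=\max_\pi\sum_{t=1}^T\big(V(\pi_t,\nu_t)-V(\pi,\nu_t)\big),\qquad \mathrm{Reg}_2=\max_\nu\sum_{t=1}^T\big(V(\pi_t,\nu)-V(\pi_t,\nu_t)\big).$$
The duality gap is $\mathrm{Gap}(\pi,\nu)=\max_{\nu'}V(\pi,\nu')-\min_{\pi'}V(\pi',\nu)$. The uniform mixtures $\bar\pi,\bar\nu$ of the policies played satisfy $\mathrm{Gap}(\bar\pi,\bar\nu)=(\mathrm{Reg}_1+\mathrm{Reg}_2)/T$.

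Throughout, $\delta\in(0,1)$ and $\iota=\ln(20HAT^2/\delta)$, so $\iota\ge3$.

### 3.3 Self-play, stochastic and adversarial regimes

In the *self-play* regime, both players run the algorithm. Call a sequence *essential* if some Nash equilibrium plays it with positive probability. Let $A_x^\star$ be the number of essential sequences at $x$, and define
$$D^\star=\sum_{x\in\mathcal X_1\cup\mathcal X_2}[A_x^\star-1]_+.$$
Thus $D^\star=0$ means that equilibrium play is unique and deterministic, apart from chance. Behavior off the equilibrium path may still be mixed or non-unique.

A *gap function* assigns a number $\Delta(e)\in[0,1]$ to every sequence of either player. It must vanish exactly on the essential sequences, and there must be policies $\pi^\star,\nu^\star$ such that
$$V(\pi,\nu^\star)-V(\pi^\star,\nu)\ \ge\ \mathbb E^{\pi,\nu}\Big[\max_{e\text{ played}}\Delta(e)\Big]\qquad\text{for all }\pi,\nu.\tag{1}$$
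An empty maximum is zero. Every game has a gap function (Lemma 12). In a matrix game, $\Delta$ can be the usual suboptimality gap of a row or column. In a generic perfect-information game, $\Delta(e)$ can be the cost of the first mistake on the path to $e$. Appendix E verifies both examples.

In the *stochastic* regime, we fix a pure policy $\pi^\star$ and numbers $\Delta(x,a)\in(0,1]$ for $x\in\mathcal X_1$ and $a\ne\pi^\star(x)$. The corruption is
$$\mathcal C=\Big[\sum_t\Big(\sum_{x,\,a\ne\pi^\star(x)}q^{\pi_t,\nu_t}(x,a)\Delta(x,a)-V(\pi_t,\nu_t)+V(\pi^\star,\nu_t)\Big)\Big]_+.$$
Against a fixed opponent, player 1 faces a tree-shaped MDP. If its optimal action is unique at every reachable $x$, the usual action-value gaps give $\mathcal C=0$, by the performance difference identity.

In the *adversarial* regime, $\nu_t$ is arbitrary and adaptive.

## 4 Main Results and Techniques Overview

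**Theorem 1.** *Let $\Delta$ be any gap function and let $U=\sum_{e:\Delta(e)>0}1/\Delta(e)$. If both players run Algorithm 1, then with probability at least $1-\delta$,*
$$\max\{\mathrm{Reg}_1,\mathrm{Reg}_2\}\lesssim\iota\sqrt{D^\star T}+\iota^2U.$$
*In particular, $(\bar\pi,\bar\nu)$ has duality gap at most $\varepsilon$ after $\widetilde O(D^\star/\varepsilon^2+U/\varepsilon)$ episodes.*

Earlier bounds for extensive-form games have at least $D$ in place of $D^\star$. The ratio can be exponential in the depth, since $D^\star$ ignores everything that only mistakes can reach.

For matrix games, Theorem 1 matches the support-dependent bound of Ito et al. (2025) up to a logarithmic factor, and it controls a stronger quantity. Their pseudo-regret bounds $\mathrm{Gap}(\mathbb E\bar\pi,\mathbb E\bar\nu)$, whereas we bound the gap of the realized output. They also show that $U\ln T$ is necessary on a family of matrix games with $D^\star=0$.

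The next result shows that $D^\star$ decides the rate in every game. A procedure tailored to one game has no regret on it, so we consider neighborhoods. Two games with Bernoulli losses are *within distance $r$* if they differ only in their terminal means, each by at most $r$. Let $\mathcal G^{(n)}$ be the game in which chance uniformly and publicly selects one of $n$ copies of $\mathcal G$.

**Theorem 2.** *Let $\mathcal G$ have Bernoulli losses with means in $(0,1)$.*

*(a) If $D^\star=0$, there are $r>0$ and $U_0<\infty$ with the following property. On every game within distance $r$ of $\mathcal G$, self-play with Algorithm 1 gives both players regret $\lesssim\iota^2U_0$ with probability at least $1-\delta$.*

*(b) If $D^\star\ge1$, there is $c_{\mathcal G}>0$ with the following property for all $T\ge n\ge1$. Take any procedure that controls both players for $T$ episodes and outputs $(\hat\pi,\hat\nu)$. It may know the tree and observe complete histories. On some game within distance $\sqrt{n/T}$ of $\mathcal G^{(n)}$,*
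$$\mathbb E\,\mathrm{Gap}(\hat\pi,\hat\nu)\ge c_{\mathcal G}\sqrt{n/T}.$$
*In particular, every procedure has $\mathbb E[\mathrm{Reg}_1+\mathrm{Reg}_2]\ge c_{\mathcal G}\sqrt{nT}$ on some such game.*

Taking $n=1$ gives a dichotomy. The best regret attainable near a game is either polylogarithmic or $\widetilde\Theta(\sqrt T)$, and Algorithm 1 attains the correct alternative without knowing the game.

For general $n$, let $\mathcal G$ be matching pennies with means $1/4$ and $3/4$, and let $T\ge25n$. All the games in part (b) then have $D^\star=2n$ and $U=0$. Hence the dependence on $D^\star$ in Theorem 1 is tight up to the factor $\iota$.

Finally, a player who uses the algorithm does not have to rely on the opponent using it too.

**Theorem 3.** *If player 1 runs Algorithm 1, each of the following holds with probability at least $1-\delta$. In the adversarial regime,*
$$\mathrm{Reg}_1\lesssim\iota\sqrt{D_1T}.$$
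*In the stochastic regime, with $U_1=\sum_{x\in\mathcal X_1}\sum_{a\ne\pi^\star(x)}1/\Delta(x,a)$,*
$$\mathrm{Reg}_1\lesssim\iota^2U_1+\iota\sqrt{U_1\mathcal C}.$$

The first bound is minimax optimal up to $\iota$, since the class contains bandits with $D_1+1$ arms (Auer et al., 2002). Worst-case optimality on unknown trees is already known (Section 2). What is new is that it holds together with the instance-dependent bounds. Some overhead beyond $\ln T$ in the second bound is unavoidable for algorithms that withstand adaptive opponents (Auer and Chiang, 2016).

### 4.1 Bonuses on a game tree

A local learner must account for all $T$ episodes, although it is seldom visited. Its regret therefore involves large importance weights. Luo et al. (2021) and Dann et al. (2023) subtract this regret from the loss as a bonus. The bonus is then paid for under the player's own visitation probabilities, which cancel the weights. Dann et al. further show that, with step sizes adapted to the local weights, the total cost has the form
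$$\sum_{s,a}\sqrt{\textstyle\sum_t\mu_t(s)\pi_t(a|s)(1-\pi_t(a|s))},$$
where $\mu_t(s)$ is the probability of visiting state $s$. We seek a bound of this kind.

In a game, the visitation probability depends on $\nu_t$ and is unavailable. Perfect recall makes it unnecessary, since the opponent's contribution cancels in the likelihood ratio between two of our own policies. We use only $\sigma^{\pi_t}$.

We must also keep the bonuses from growing as they travel toward the root. We make each bonus a fraction of the sampled loss, so that all losses stay in $[0,1]$. Levy et al. (2026) use a similar multiplicative discount in MDPs, and they also treat unexplored states as free. When a step would be too large, we truncate the loss. Like the virtual episodes of Dann et al., such steps slow the learner down and can occur only polylogarithmically often.

### 4.2 High probability and off-path decisions

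The usual route to a high-probability bound adds a bias of order $1/\sqrt T$ per episode, which would destroy the fast rate. Instead, each local learner keeps a positive balance for each choice. It pays a variance charge out of this balance, and sets aside half of any gain above the previous record. The amount set aside covers the martingale deviation. This is related to the negative regret term created by increasing learning rates (Agarwal et al., 2017; Lee et al., 2020).

At information sets that the opponent's equilibrium strategy avoids, no action has a gap. We therefore express the regret through realized visit counts. Every visit to such an information set follows a mistake by one of the players, and (1) charges that mistake to the sum of their regrets.

## 5 Algorithm

We describe the algorithm for player 1. Replace each information set $x$ by a balanced binary tree whose leaves are its actions. Its $A_x-1$ internal vertices are called *nodes*, and each has choices $0$ and $1$. The player selects an action by walking down this tree. This preserves perfect recall and the regret, and there are $D_1$ nodes in total. Write $\sigma_t(v)=\sigma^{\pi_t}(v)$ for the product of the probabilities of all the player's choices that lead to node $v$.

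**Algorithm 1.** Set $C=16\iota$. Each node $v$ stores a balance $K(v,a)$ and a record $M(v,a)$ for $a\in\{0,1\}$. All are initially $1$. In episode $t$, do the following.

1. Play
$$\pi_t(a|v)=\frac{K(v,1-a)}{K(v,0)+K(v,1)}.$$
Observe the loss $\ell$ and set $G\leftarrow\ell$.

2. Process the visited nodes from last to first. At node $v$, let $i$ be the choice made and let $j=1-i$.

   (a) If this is the first visit to $v$, set $\theta=0$. Otherwise set
   $$\theta=\min\Big\{\frac{G}{\sigma_t(v)K(v,j)},\ \frac1C\Big\}.$$

   (b) Compute the truncated loss and the outgoing loss,
   $$\bar G=\sigma_t(v)K(v,j)\,\theta,\qquad Y=\big(1-C\theta\,\pi_t(j|v)\big)\bar G.$$

   (c) Set $g(i)=\theta+C\theta^2\pi_t(i|v)$ and $g(j)=-\theta+C\theta^2\pi_t(j|v)$.

   (d) For $a\in\{0,1\}$, multiply $K(v,a)$ by $1+g(a)-\iota g(a)^2$. If now $K(v,a)>M(v,a)$, replace both numbers by their average.

   (e) Set $G\leftarrow Y$.

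The only input is $\iota$. Nodes are created when first visited, and an episode takes $O(H\log A)$ arithmetic operations.

At every node, $0\le Y\le\bar G\le G\le1$. The *bonus* is $b_t(v)=G-Y$, computed before step (e), and it is zero at unvisited nodes. The quantity $\theta$ is a step size times an importance-weighted loss, and corresponds to $\eta_t(s)/\mu_t(s)$ in Dann et al. (2023). The rule $\pi_t(a|v)\propto1/K(v,a)$ is a potential-based rule in the spirit of Hart and Mas-Colell (2001), with a logarithmic barrier as the potential.

## 6 Sketch of Regret Analysis

This section states the main lemmas. The appendices contain the complete proofs.

Let $\mathbb I_t(v)$ indicate a visit to $v$ in episode $t$, and let $\mathbb I_t(v,a)$ indicate that choice $a$ is made there. We use $N(\cdot)$ for total counts over the $T$ episodes, both at nodes and at the original information sets. Define the local regret net of the bonus by
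$$Z_t(v,a)=\frac{\mathbb I_t(v)}{\sigma_t(v)}\Big(Y-\frac{\mathbb I_t(v,a)\,\bar G}{\pi_t(a|v)}\Big),$$
where $Y$ and $\bar G$ are the values computed at $v$ in episode $t$.

**Lemma 4.** *For every pure policy $u$ and every $t$,*
$$V(\pi_t,\nu_t)-V(u,\nu_t)\le\sum_v\sigma^u(v)\,\mathbb E_tZ_t(v,u(v))+\mathbb E_t\sum_vb_t(v).$$

Appendix B defines an event $\mathcal E$ of probability at least $1-0.4\delta$. On this event, the next two lemmas control the two parts of the decomposition.

**Lemma 5.** *On $\mathcal E$, $\sum_t\mathbb E_tZ_t(v,a)\le2$ for all $v$ and $a$.*

**Lemma 6.** *On $\mathcal E$, $\sum_tb_t(v)\le1+C^2+C\sqrt{3\min_aN(v,a)+2\iota}$ for all $v$.*

Together they give a bound in terms of realized play alone. Define
$$\Gamma=\sum_{x\in\mathcal X_1}\Gamma_x,\qquad\Gamma_x=\sum_a\sqrt{N(x,a)}-\sqrt{N(x)}.$$

**Lemma 7.** *Against any adaptive opponent, $\mathrm{Reg}_1\lesssim\iota\Gamma+\iota^2D_1$ on $\mathcal E$.*

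The negative terms in $\Gamma$ make it telescope along the tree. This is why no factor of $H$ appears in the next lemma.

**Lemma 8.** *We always have $\Gamma\le\sqrt{2D_1T}$. For a gap function $\Delta$, let $\Lambda=\sum_t\max_{e\text{ played in episode }t}\Delta(e)$. Then*
$$\Gamma\le\sqrt{2D^\star T}+2\sqrt{U\Lambda}.$$

**Final regret bounds.** By (1), $\Lambda$ is bounded by a constant times $\mathrm{Reg}_1+\mathrm{Reg}_2+\iota$. Lemmas 7 and 8 then bound the regrets in terms of themselves. Appendix F solves these inequalities, and Appendix G proves Theorem 2.

## 7 Conclusion

Uniformly near a zero-sum extensive-form game, polylogarithmic bandit self-play regret is possible exactly when equilibrium play is unique and deterministic. Otherwise, the leading term need only depend on the equilibrium subtree. A single local algorithm attains both rates and remains robust to any opponent.

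Two questions remain. Our lower bound identifies the exponent of $T$ in every game, but matches the coefficient $\sqrt{D^\star}$ only on a family of games. Also, our polylogarithmic bound against a fixed opponent assumes unique best actions.

# Appendices

## A Properties of the Update

Let $K_t$ and $M_t$ be the stored values at the start of episode $t$. Let $\theta_t(v)$ and $g_t(v,a)$ be the values computed at $v$ in that episode, or zero if $v$ is not visited. Let $\tau(v)$ be the first episode that visits $v$, or $\infty$ if there is none. Define
$$\Psi_t(v)=\sum_a\ln\big(K_t(v,a)M_t(v,a)\big).$$

**Lemma 9.** *For all $t,v,a$, the following hold, with the arguments $(v,a)$ omitted.*

1. *$0<K_t\le M_t\le M_{t+1}$.*
2. *$Z_t=-K_tg_t\le K_t/C$.*
3. *$K_{t+1}+M_{t+1}=K_t+M_t-Z_t-\iota Z_t^2/K_t$.*
4. *$\Psi_{t+1}(v)\ge\Psi_t(v)+8\iota\,\theta_t(v)^2$.*

*Proof.* It suffices to consider a visited node, and we drop $t$ and $v$. Since $0\le C\theta\le1$, we have $g(i)\in[\theta,2\theta]$ and $g(j)\in[-\theta,0]$. Hence
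$$g(0)+g(1)=C\theta^2,\qquad g(0)^2+g(1)^2\le5\theta^2,\qquad\iota|g(a)|\le\tfrac18.$$
Put $z(a)=g(a)-\iota g(a)^2$. Then $|z(a)|\le\frac98|g(a)|\le\frac12$, so the balances stay positive. The averaging rule gives the rest of part 1.

For part 2, we have $Z(j)=K(j)\theta\,(1-C\theta\pi(j))=-K(j)g(j)$. Using $K(j)\pi(j)=K(i)\pi(i)$,
$$Z(i)=K(j)\theta\Big(1-C\theta\pi(j)-\frac1{\pi(i)}\Big)=-K(j)\pi(j)\,\theta\Big(\frac1{\pi(i)}+C\theta\Big)=-K(i)g(i).$$
The upper bound follows from $g(a)\ge-1/C$.

Before averaging, the new balance is $K(1+z)=K-Z-\iota Z^2/K$. Averaging preserves the sum of the balance and the record, which proves part 3.

Averaging does not decrease their product. Since $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$,
$$\Psi_{t+1}-\Psi_t\ge\sum_a\Big(g(a)-\big(\iota+\tfrac{81}{64}\big)g(a)^2\Big)\ge16\iota\theta^2-1.6\iota\cdot5\theta^2=8\iota\theta^2,$$
where we used $\iota\ge3$. ∎

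## B Concentration Bounds

If $F_t\ge0$ is adapted and $\mathbb E_tF_t\le1$, Markov's inequality gives
$$\Pr\Big(\prod_tF_t>e^\iota\Big)\le e^{-\iota}.\tag{2}$$

**Lemma 10.** *Let $X_t$ be bounded and adapted. Each of the following holds with probability at least $1-e^{-\iota}$.*

1. *If $X_t\le\frac12$ and $s$ is fixed, then $\sum_{t=s}^T(\mathbb E_tX_t-X_t-X_t^2)\le\iota$.*
2. *If $X_t\in[0,1]$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\iota$.*
3. *If $X_t\in[0,1]$, then $\sum_tX_t\le2\sum_t\mathbb E_tX_t+\iota$.*

*Proof.* Apply (2) with $\ln F_t$ equal to $\mathbb E_tX_t-X_t-X_t^2$, to $\frac12\mathbb E_tX_t-X_t$, and to $X_t-2\mathbb E_tX_t$. The condition $\mathbb E_tF_t\le1$ follows from $e^{-x-x^2}\le1-x$ for $x\le\frac12$, and from $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. ∎

Let $\beta_t=\sum_vb_t(v)$. The bonuses telescope along the trajectory, so $\beta_t\in[0,1]$. Define $\mathcal E$ to be the event that the following hold for all nodes $v$, choices $a$ and $s\le T$:
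$$\sum_{t=s}^T(\mathbb E_tX_t-X_t-X_t^2)\le\iota,\quad\text{where }X_t=\frac{\iota Z_t(v,a)}{M_t(v,a)},\tag{3}$$
$$\sum_{t>\tau(v)}\frac{\mathbb I_t(v,a)}{\sigma_t(v)\pi_t(a|v)}\le Te^\iota,\tag{4}$$
$$\sum_{t>\tau(v)}\mathbb I_t(v)\pi_t(a|v)\le2N(v,a)+2\iota,\tag{5}$$
$$\sum_t\mathbb E_t\beta_t\le2\sum_t\beta_t+2\iota.\tag{6}$$

**Lemma 11.** $\Pr(\mathcal E)\ge1-0.4\delta$.

*Proof.* The event $\{t\le\tau(v)\}$ is determined before episode $t$. On it, $Z_t(v,a)=0$ by step 2(a), and hence $\mathbb E_tZ_t(v,a)=0$. Thus the left sides of (3)–(5) involve only episodes after $\tau(v)$, and vanish for nodes that are never visited.

At most $HAT$ nodes are visited. Number them in order of discovery, and fix an index $k\le HAT$ and a choice $a$. Take the summands for the $k$-th node to be zero up to and including its episode of discovery. After that episode its identity is known, so these summands form adapted processes. Each of the following fails with probability at most $e^{-\iota}$.

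- For a fixed $s$, (3) follows from Lemma 10(1), since Lemma 9 gives $X_t\le\iota/C\le\frac12$.
- Each summand of (4) has conditional mean at most $1$, so (4) follows from Markov's inequality.
- For (5), apply (2) with $F_t=\exp\big(\frac12\mathbb I_t(v)\pi_t(a|v)-\mathbb I_t(v,a)\big)$ after discovery, and $F_t=1$ until then. Given a visit, choice $a$ has probability $p=\pi_t(a|v)$, so the mean of $F_t$ is at most $e^{p/2}(1-p/2)\le1$.

Finally, (6) is Lemma 10(2). The number of events is at most $2HAT(T+2)+1\le7HAT^2$, and $e^{-\iota}=\delta/(20HAT^2)$. ∎

## C Analysis for the Local Regret and the Bonus (Lemmas 4–7)

*Proof of Lemma 4.* Let the episode visit nodes $v_1,\dots,v_n$, with choices $a_1,\dots,a_n$ and loss $\ell$. Define $w_0=1$ and
$$w_m=\prod_{k\le m}\frac{\mathbb I\{a_k=u(v_k)\}}{\pi_t(a_k|v_k)}.$$
The policy $\pi_t$ has full support, and $w_n$ is the likelihood ratio of the terminal history under $(u,\nu_t)$ and $(\pi_t,\nu_t)$. Hence
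$$V(\pi_t,\nu_t)-V(u,\nu_t)=\mathbb E_t[\ell-w_n\ell].$$

Let $Y_m$ and $\bar G_m$ be the values computed at $v_m$, and put $Y_{n+1}=\ell$. The incoming loss at $v_m$ is $Y_{m+1}\ge\bar G_m$, and $\ell=Y_1+\beta_t$. Therefore
$$\ell-w_n\ell=\beta_t+\sum_{m=1}^n(w_{m-1}Y_m-w_mY_{m+1})\le\beta_t+\sum_{m=1}^n(w_{m-1}Y_m-w_m\bar G_m).$$
Since $w_{m-1}=\sigma^u(v_m)/\sigma_t(v_m)$, the $m$-th summand on the right equals $\sigma^u(v_m)Z_t(v_m,u(v_m))$. Taking conditional expectations proves the lemma. ∎

*Proof of Lemma 5.* Fix $v$ and $a$, and omit them from the notation. Let $\xi_t$ be the summand in (3), and set $M_0=0$. Since $M_t$ is nondecreasing,
$$\sum_{t=1}^TM_t\xi_t=\sum_{s=1}^T(M_s-M_{s-1})\sum_{t=s}^T\xi_t\le\iota M_T.$$
Since $M_t$ is known before episode $t$, we have $M_t\xi_t=\iota\,(\mathbb E_tZ_t-Z_t-\iota Z_t^2/M_t)$. Using $K_t\le M_t$ and then Lemma 9(3),
$$\sum_t\mathbb E_tZ_t\le M_T+\sum_t\Big(Z_t+\frac{\iota Z_t^2}{K_t}\Big)=M_T+2-K_{T+1}-M_{T+1}\le2.\qquad∎$$

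*Proof of Lemma 6.* We have $-Z_t(v,a)\le\mathbb I_t(v,a)/(\sigma_t(v)\pi_t(a|v))$, and $Z_t(v,a)=0$ for $t\le\tau(v)$. By Lemma 9(3) and (4),
$$K_{T+1}(v,a)\le M_{T+1}(v,a)\le2+Te^\iota\le e^{2\iota}.$$
Hence $\Psi_{T+1}(v)\le8\iota$. Since $\Psi_1(v)=0$, Lemma 9(4) gives
$$\sum_t\theta_t(v)^2\le1.\tag{7}$$

The first visit contributes a bonus of at most $1$. By (7), at most $C^2$ visits have $\theta_t(v)=1/C$, and each contributes at most $1$.

On every other visit, $\bar G=G$. Thus $b_t(v)\le C\theta_t(v)\pi_t(j_t|v)$, where $j_t$ is the choice not made. By Cauchy–Schwarz and (7), these visits contribute at most $C\sqrt Q$, where
$$Q=\sum_{t>\tau(v)}\mathbb I_t(v)\,\pi_t(j_t|v)^2.$$
Fix either choice $a$. A visit that chooses $a$ adds at most $1$ to $Q$, and any other visit adds at most $\pi_t(a|v)$. By (5), $Q\le3N(v,a)+2\iota$. Minimizing over $a$ completes the proof. ∎

*Proof of Lemma 7.* If $D_1=0$, the regret is zero. Otherwise, Lemmas 4–6 and (6) give
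$$\mathrm{Reg}_1\le2D_1+2\iota+2\sum_v\sum_tb_t(v)\lesssim\iota\sum_v\sqrt{\min_aN(v,a)}+\iota^2D_1.$$
For $0\le l\le r$ we have $\sqrt{l+r}\le\sqrt r+\frac12\sqrt l$, as squaring shows. Therefore
$$\tfrac12\sqrt{\min_aN(v,a)}\le\sqrt{N(v,0)}+\sqrt{N(v,1)}-\sqrt{N(v)}.$$
Summed over the nodes that represent an information set $x$, the right side telescopes to $\Gamma_x$. ∎

## D Bounding $\Gamma$ (Lemma 8)

*Proof of Lemma 8.* Let $\mathcal S$ be any set of sequences of player 1. Put $N_{\mathcal S}(x)=\sum_{a:(x,a)\in\mathcal S}N(x,a)$. For $e\in\mathcal S$, let $n_{\mathcal S}(e)$ count the episodes in which $e$ is the last member of $\mathcal S$ played. We claim that
$$\sum_{e\in\mathcal S}\sqrt{N(e)}-\sum_x\sqrt{N_{\mathcal S}(x)}\le\sum_{e\in\mathcal S}\sqrt{n_{\mathcal S}(e)}.\tag{8}$$

Let $\mathrm{par}(x)$ be the last member of $\mathcal S$ that precedes $x$, if there is one. This is well defined by perfect recall. Classifying the episodes that play $e$ by the next member of $\mathcal S$ they play gives
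$$N(e)=n_{\mathcal S}(e)+\sum_{x:\,\mathrm{par}(x)=e}N_{\mathcal S}(x).$$
Take square roots, use subadditivity, and sum over $e$. Each $x$ occurs at most once, which proves (8).

For the first statement, let $\mathcal S$ contain all sequences of player 1. Then $|\mathcal S|\le2D_1$ and $\sum_en_{\mathcal S}(e)\le T$. By (8) and Cauchy–Schwarz, $\Gamma\le\sqrt{2D_1T}$.

For the second statement, consider three sets of sequences of player 1:

- $\mathcal S_0$ contains all sequences at information sets with $A^\star_x=0$.
- $\mathcal S_1$ contains the inessential sequences at information sets with $A^\star_x\ge1$.
- $\mathcal S_2$ contains the essential sequences at information sets with $A^\star_x\ge2$.

If $A_x^\star\ge1$, then
$$\Gamma_x\le\sum_{a\text{ inessential}}\sqrt{N(x,a)}+\bigg(\sum_{a\text{ essential}}\sqrt{N(x,a)}-\sqrt{\textstyle\sum_{a\text{ essential}}N(x,a)}\bigg),$$
and the bracket vanishes when $A_x^\star=1$.

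Every predecessor of an essential sequence is essential. An episode therefore plays at most one member of $\mathcal S_1$, so $N(e)=n_{\mathcal S_1}(e)$ on $\mathcal S_1$. Applying (8) to $\mathcal S_0$ and $\mathcal S_2$, we obtain
$$\Gamma\le\sum_{k=0}^2\sum_{e\in\mathcal S_k}\sqrt{n_{\mathcal S_k}(e)}.$$

Since $|\mathcal S_2|\le2D^\star$, the term $k=2$ is at most $\sqrt{2D^\star T}$. For $k\in\{0,1\}$, every member of $\mathcal S_k$ has a positive gap, and each episode is counted by at most one $n_{\mathcal S_k}(e)$. Thus $\sum_{e\in\mathcal S_k}n_{\mathcal S_k}(e)\Delta(e)\le\Lambda$. By Cauchy–Schwarz, each of these two terms is at most $\sqrt{U\Lambda}$. ∎

## E Gap Functions

We use strict complementarity (Goldman and Tucker, 1956): *every finite zero-sum matrix game has an equilibrium in which each player's support is exactly the set of pure best responses to the other player's strategy.*

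Let $(\pi^\star,\nu^\star)$ be such an equilibrium of the normal form, with supports $I$ and $J$ and value $V^\star$. There is $\Delta_0\in(0,1]$ such that
$$V(\pi,\nu^\star)\ge V^\star+\Delta_0\ \text{ for pure }\pi\notin I,\qquad V(\pi^\star,\nu)\le V^\star-\Delta_0\ \text{ for pure }\nu\notin J.\tag{9}$$

**Lemma 12.** *A sequence is essential if and only if $(\pi^\star,\nu^\star)$ plays it with positive probability. The function equal to $0$ on essential sequences and to $\Delta_0$ elsewhere is a gap function.*

*Proof.* Every equilibrium strategy of player 1 is a best response to $\nu^\star$, and so is supported on $I$. The same holds for player 2 and $J$. Since $(\pi^\star,\nu^\star)$ gives positive weight to every pair in $I\times J$, the first claim follows.

Both sides of (1) are affine in each mixed strategy, so it suffices to check pure pairs. On $I\times J$, only essential sequences are played, and both sides vanish. For any other pair, the left side is at least $\Delta_0$ by (9). ∎

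**Matrix games.** Let $\Delta$ be the excess loss of a row against $\nu^\star$, or of a column against $\pi^\star$. For a pure pair, the left side of (1) is the sum of the two gaps, and the right side is their maximum. Hence $\Delta$ is a gap function.

**Perfect-information games.** Define the *cost* of a move as the absolute change it causes in the backward-induction value. A move of positive cost is a *mistake*. Suppose that every decision position reached without a mistake has exactly one move of cost zero. This holds for all terminal means outside finitely many hyperplanes.

Let $\Delta(e)$ be the cost of the first mistake on the path up to and including $e$, or zero if there is none. For this example, take $(\pi^\star,\nu^\star)$ to be subgame perfect. Let $\mathcal F_1$ be the set of moves of player 1 that are the first mistake on their path.

The quantity $V(\pi,\nu^\star)-V^\star$ is the expected total cost of player 1's moves under $(\pi,\nu^\star)$. Moreover, $\nu^\star$ makes each of player 2's moves leading to a member of $\mathcal F_1$ with probability one. Hence
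$$V(\pi,\nu^\star)-V^\star\ge\sum_{e\in\mathcal F_1}q^{\pi,\nu^\star}(e)\Delta(e)\ge\sum_{e\in\mathcal F_1}q^{\pi,\nu}(e)\Delta(e).$$
Adding the corresponding inequality for player 2 gives (1). At any equilibrium the left side of (1) is zero, so no equilibrium plays a mistake. Thus $\Delta$ is a gap function and $D^\star=0$.

## F Final Regret Bounds through Self-Bounding (Theorems 1 and 3)

*Proof of Theorem 1.* By Lemma 10(3) and (1), with probability at least $1-e^{-\iota}$,
$$\Lambda\le2\sum_t\big(V(\pi_t,\nu^\star)-V(\pi^\star,\nu_t)\big)+\iota\le2(\mathrm{Reg}_1+\mathrm{Reg}_2)+\iota.$$
Intersect this event with the events $\mathcal E$ of both players. The total failure probability is at most $\delta$.

By Lemmas 7 and 8, there is an absolute constant $c$ such that both regrets are at most
$$B=c\big(\iota\sqrt{D^\star T}+\iota\sqrt{U\Lambda}+\iota^2D\big).$$
Thus $\Lambda\le4B+\iota$. By the AM–GM inequality,
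$$c\iota\sqrt{U\Lambda}\le\frac\Lambda8+2c^2\iota^2U\le\frac B2+\frac\iota8+2c^2\iota^2U.$$
Since $\Delta\le1$, we have $D\le D^\star+U$. Rearranging gives
$$B\lesssim\iota\sqrt{D^\star T}+\iota^2U+\iota^2D^\star.$$
If $\iota^2D^\star\le T$, the last term is at most the first. Otherwise, both regrets are trivially at most $T\le\iota\sqrt{D^\star T}$. ∎

*Proof of Theorem 3.* In the adversarial regime, Lemmas 7 and 8 give $\mathrm{Reg}_1\lesssim\iota\sqrt{D_1T}+\iota^2D_1$. The second term is removed as in the previous proof.

For the stochastic regime, assume $D_1\ge1$ and let $\Lambda_1=\sum_{x,\,a\ne\pi^\star(x)}N(x,a)\Delta(x,a)$. Since $\Gamma_x\le\sum_{a\ne\pi^\star(x)}\sqrt{N(x,a)}$, Cauchy–Schwarz gives $\Gamma\le\sqrt{U_1\Lambda_1}$.

An episode adds at most $D_1\le U_1$ to $\Lambda_1$. Apply Lemma 10(3) after scaling by $U_1$, and use the definition of $\mathcal C$. With probability at least $1-e^{-\iota}$,
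$$\Lambda_1\le2(\mathrm{Reg}_1+\mathcal C)+\iota U_1.$$
On the intersection of this event with $\mathcal E$, Lemma 7 yields
$$\mathrm{Reg}_1\lesssim\iota\sqrt{U_1[\mathrm{Reg}_1]_+}+\iota\sqrt{U_1\mathcal C}+\iota^2U_1.$$
Solving for $\mathrm{Reg}_1$ proves the claim. ∎

## G The Dichotomy (Theorem 2)

We use the strictly complementary equilibrium $(\pi^\star,\nu^\star)$, its supports $I$ and $J$, and the margin $\Delta_0$ from (9).

*Proof of part (a).* Pairs in $I\times J$ play only essential sequences. Since $D^\star=0$, each information set has at most one of these. All pairs in $I\times J$ therefore induce the same distribution over terminal histories.

Let $V'$ be the payoff function of a game within distance $r=\Delta_0/4$. Then $V'$ is constant on $I\times J$, and $|V'-V|\le r$ everywhere. Hence (9) holds for $V'$, with this constant in place of $V^\star$ and with margin $\Delta_0/2$. So $(\pi^\star,\nu^\star)$ is a strictly complementary equilibrium of the new game.

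By Lemma 12, the new game has the same essential sequences and a gap function equal to $\Delta_0/2$ on all other sequences. There are at most $2D$ sequences. Theorem 1 now applies with $D^\star=0$ and $U\le U_0=4D/\Delta_0$. ∎

*Proof of part (b).* We first construct two nearby games that have no common approximate equilibrium.

**Two perturbations.** Since $D^\star\ge1$, the pair $(\pi^\star,\nu^\star)$ reaches, with positive probability, a history whose information set has at least two essential actions. Choose a shortest such history $h$. Let $x$ be its information set and let $a,a'$ be distinct essential actions there. By symmetry, assume that $x\in\mathcal X_1$. Each decision on the path before $h$ has exactly one essential action, namely the one on the path. Let $p>0$ be the product of the chance probabilities on this path.

For small $\epsilon\in(0,1]$, let $\mathcal G_\pm$ be obtained by adding $\pm\epsilon$ to the mean of every terminal history that passes through $(x,a)$. Their payoff functions are
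$$V_\pm(\pi,\nu)=V(\pi,\nu)\pm\epsilon\,q^{\pi,\nu}(x,a).$$

Let $\kappa=\min\{\pi^\star(a|x),\pi^\star(a'|x)\}$, which is positive by Lemma 12. Obtain $\pi^+$ from $\pi^\star$ by moving probability $\kappa$ from $a$ to $a'$ at $x$. Obtain $\pi^-$ by moving it in the other direction. An episode visits $x$ at most once, so $V(\pi^+,\nu)+V(\pi^-,\nu)=2V(\pi^\star,\nu)$. For every pair $(\pi,\nu)$,
$$\begin{aligned}\mathrm{Gap}_+(\pi,\nu)+\mathrm{Gap}_-(\pi,\nu)&\ge\sum_\pm\big(V_\pm(\pi,\nu^\star)-V_\pm(\pi^\pm,\nu)\big)\\&=2\big(V(\pi,\nu^\star)-V(\pi^\star,\nu)\big)+2\epsilon\kappa\,q^{\pi^\star,\nu}(x).\end{aligned}$$

Both terms on the last line are nonnegative and affine in the mixed strategy $\nu$. For pure $\nu\notin J$, the first term is at least $2\Delta_0$. For pure $\nu\in J$, the pair $(\pi^\star,\nu)$ plays only essential sequences. It therefore reaches $h$ with probability $p$, and the second term is at least $2\epsilon\kappa p$. With $c_0=2\min\{\Delta_0,\kappa p\}$, we conclude that
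$$\mathrm{Gap}_+(\pi,\nu)+\mathrm{Gap}_-(\pi,\nu)\ge c_0\epsilon\qquad\text{for all }\pi,\nu.\tag{10}$$

**Testing.** We now apply Assouad's argument. Choose $\rho\in(0,\frac14]$ so that all means of $\mathcal G$ lie in $[2\rho,1-2\rho]$, and set $\epsilon=\frac\rho2\sqrt{n/T}$. For $s\in\{+,-\}^n$, consider the game whose $k$-th copy is $\mathcal G_{s_k}$. It is within distance $\sqrt{n/T}$ of $\mathcal G^{(n)}$. Since the copy is public, the duality gap of the output is
$$\frac1n\sum_{k=1}^n\mathrm{Gap}_{s_k}(\hat\pi_k,\hat\nu_k),$$
where $(\hat\pi_k,\hat\nu_k)$ is the restriction of the output to copy $k$.

Let $s$ and $s'$ differ only in coordinate $k$, with $s_k=+$. The two games differ only in the terminal losses of copy $k$, which is selected $T/n$ times in expectation. The corresponding means lie in $[\rho,1-\rho]$ and differ by at most $2\epsilon$. Each observation in copy $k$ thus contributes KL divergence at most $4\epsilon^2/(\rho(1-\rho))\le8\epsilon^2/\rho$.

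By the chain rule, the divergence between the two laws of the whole interaction is at most $8\epsilon^2T/(n\rho)=2\rho\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Duality gaps are nonnegative, so (10) gives
$$\mathbb E_s\,\mathrm{Gap}_+(\hat\pi_k,\hat\nu_k)+\mathbb E_{s'}\,\mathrm{Gap}_-(\hat\pi_k,\hat\nu_k)\ge\frac{c_0\epsilon}2.$$
Averaging over $k$ and $s$ shows that some $s$ has expected duality gap at least $c_0\epsilon/4$. This proves the claim with $c_{\mathcal G}=c_0\rho/8$. The regret bound follows by taking $(\hat\pi,\hat\nu)=(\bar\pi,\bar\nu)$. ∎
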